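\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{cite}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\He}{He}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\app}[1]{\refstepcounter{section}\section*{Appendix \thesection\\ #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Divergence Scaling for Distribution Matching\\ with Exact Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random string of length $n$ is $k$-exact if any $k$ of its letters are independent with a given target distribution on a finite alphabet. The largest min-entropy rate of $\alpha n$-exact strings is determined for every target and every $0<\alpha\le1$. One-to-one distribution matchers achieve this rate if the target is rational and $\alpha$ is small. For rational, non-uniform targets and fixed $k$, the least divergence of a $k$-exact matcher is found up to a bounded term: it is logarithmic in $n$ for $k\le2$ and of order $\sqrt n$ for $k\ge3$.
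\end{abstract}

\section{Introduction}
\label{sec:introduction}

A distribution matcher (DM) maps a uniform message one-to-one to a string of $n$ letters that should imitate a memoryless source with target distribution $Q$. DMs are used for shaping~\cite{bss} and have been considered for stealth~\cite{hk,sg}. The imitation is never perfect for non-uniform $Q$: the least divergence from $Q^n$ grows as $\frac12\ln n$, as shown by Schulte and Geiger~\cite{sg} for binary alphabets and by Kramer~\cite{kramer} for finite ones.

This paper asks how much of the source can be reproduced \emph{exactly}, and at what price. Call a DM $k$-exact if any $k$ of its output letters have distribution $Q^k$. Such a DM is perfectly stealthy against a warden who reads $k$ positions of its choice, as in the wiretap model of~\cite{ow}. Let $H$ and $V$ be the mean and variance of the self-information of $Q$. For rational, non-uniform $Q$, we prove that the least divergence of a $k$-exact DM is
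\begin{align}
 &h_{\lceil k/2\rceil}\sqrt{nV}+\tfrac12\ln n+O(1) &&\text{for fixed $k$,}\label{eq:intro1}\\
 &n\,[H-C(k/n)]+O\big(\sqrt{n\ln n}\big) &&\text{for $1\le k\le\alpha_0n$.}\label{eq:intro2}
\end{align}
Here $h_d$ is the largest zero of the $d$th Hermite polynomial, so $h_1=0$, $h_2=1$, and $h_3=\sqrt3$, and $\alpha_0>0$ depends on $Q$. Pairwise independence thus costs only a bounded number of nats, but the logarithmic law fails at $k=3$. The function $C(\alpha)$ is given by a one-parameter formula, and it falls from the entropy of $Q$ to its min-entropy as $\alpha$ goes from $0$ to $1$. For \emph{every} $Q$ and $\alpha$, we show that $C(\alpha)$ is the largest min-entropy rate of an $\alpha n$-exact string.

Recent work on DMs treats targets with memory~\cite{dk} and constraints on single-letter marginals~\cite{lca}. If vanishing divergence replaces exactness, then one-to-many encoders lose no rate~\cite{ild}. The closest earlier results concern Hamming weights under $k$-wise independence. Tiet\"av\"ainen~\cite{tiet} bounded the covering radius of orthogonal arrays by using squares of polynomials, see also~\cite{fl}, and our converses combine his method with shortening. For uniform bits, the least possible spread of the weight is known to be of order $\sqrt{kn}$~\cite{bhlv}. Duality and quadrature are standard in this setting~\cite{bgp}.

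Our main new step is an achievability bound that meets the converse for all alphabets, additive costs, and ratios $k/n$. It applies the Schwarz lemma to a generating function with a zero of high order, an idea known for univariate polynomials~\cite{bek}. As a by-product, we obtain the largest asymptotic covering radius of orthogonal arrays of every relative strength.

Sec.~\ref{sec:preliminaries} fixes notation and states four lemmas. Sec.~\ref{sec:means} determines the range of sample means and the min-entropy of $k$-exact strings. Sec.~\ref{sec:DM} applies these results to encoders. The longer proofs are in Appendixes~\ref{app:schwarz}--\ref{app:irrational}.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Basic Notation}

The alphabet is $\set A=\{1,\dots,L\}$ with $L\ge2$. The target probability mass function (pmf) $Q$ has smallest value $q_{\min}>0$ and largest value $q_{\max}$. Expectations are taken with respect to $Q$ or $Q^n$. Logarithms are natural, and constants in $O(\cdot)$ may depend on $Q$.

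Write $\iota(a)=-\ln Q(a)$ and $\iota(a^n)=\sum_i\iota(a_i)$, so that $\iota(a)$ has mean $H$ and variance $V$. For $f:\set A\to\mathbb R$, the sample mean is $\bar f(a^n)=\frac1n\sum_if(a_i)$. A type class is the set of all permutations of a string, and there are at most $(n+1)^{L-1}$ type classes. A function or measure on $\set A^n$ is symmetric if it is constant on each type class. For a signed measure $\sigma$ we write $\ip\sigma g=\sum_{a^n}\sigma(a^n)g(a^n)$.

\subsection{Exact Marginals}

Let $n\ge2$ and $1\le k\le n$. Let $\set G_k$ be the span of the real functions on $\set A^n$ that depend on at most $k$ letters. We write $\sigma\equiv\sigma'$ if two signed measures agree on $\set G_k$. A pmf $P$ is \emph{$k$-exact} if $P\equiv Q^n$. Define the largest min-entropy
\begin{equation}
 B(n,k)=\max_{P\equiv Q^n}\ \Big(-\ln\max_{a^n}P(a^n)\Big).
\end{equation}
A $k$-exact pmf has entropy at most $nH$, and $Q^n$ itself is $k$-exact. Hence $-n\ln q_{\max}\le B(n,k)\le nH$.

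The output of a DM with codebook $\set S\subseteq\set A^n$ has the uniform pmf $U_{\set S}$ on $\set S$. We call $\set S$ $k$-exact if $U_{\set S}$ is $k$-exact. In that case
\begin{equation}
 D(U_{\set S}\Vert Q^n)=nH-\ln|\set S|.
 \label{eq:div}
\end{equation}

For $f:\set A\to\mathbb R$ with minimum $f_{\min}$, $u>0$, and $0<\alpha\le1$, define
\begin{align}
 m(u)&=\left(\E{\frac1{u+f-f_{\min}}}\right)^{-1},\\
 \Gamma_f(\alpha)&=f_{\min}+\sup_{u>0:\ m(u)\le2u}\Big[\Big(1-\frac\alpha2\Big)m(u)-u\Big],\label{eq:Gamma}\\
 C(\alpha)&=\Gamma_\iota(\alpha).
\end{align}
We call $u$ feasible if $m(u)\le2u$. Since $\Gamma_{cf+c'}=c\,\Gamma_f+c'$ for $c>0$, it suffices to study \emph{normalized} $f$, meaning $f_{\min}=0$ and $f\le1$. For such $f$ we have
\begin{equation}
 m(u)\ge u,\qquad \E f-\frac1{4u}\le m(u)-u\le\E f .
 \label{eq:m-bounds}
\end{equation}
To see this, put $\rv Y=u+f(\rv A)$ and $y=\E{\rv Y}$, and use $\E{1/\rv Y}=1/y+\E{(\rv Y-y)^2/(y^2\rv Y)}$. Moreover, $m'(u)=m(u)^2\,\E{(u+f)^{-2}}\ge1$, and $u/m(u)=\E{u/(u+f)}$ is non-decreasing. The feasible $u$ are thus the positive $u\ge u_0$, for some $u_0\in[0,1]$.

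\subsection{Four Lemmas}

The first lemma corrects a nearly exact measure.

\begin{lemma}
\label{lem:correct}
Let $\lambda\ge0$ be a symmetric measure and let $0<\epsilon\le1$. Suppose that $|\E g-\ip\lambda g|\le\epsilon\ip\lambda{|g|}$ for all symmetric $g\in\set G_k$. Then there is a $k$-exact pmf $P$ with $|P-\lambda|\le\epsilon\lambda$.
\end{lemma}
\begin{IEEEproof}
By the Hahn--Banach theorem, the functional $g\mapsto\E g-\ip\lambda g$ extends to all symmetric functions with the same bound. Write the extension as $\ip\sigma\cdot$ with $\sigma$ symmetric. Indicators of type classes give $|\sigma|\le\epsilon\lambda$. The non-negative measure $P=\lambda+\sigma$ agrees with $Q^n$ on the symmetric elements of $\set G_k$. Both measures are symmetric, so they agree on $\set G_k$.
\end{IEEEproof}

The other lemmas are proved in Appendixes~\ref{app:schwarz}--\ref{app:rounding}. The next one limits where a function in $\set G_k$ can concentrate.

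\begin{lemma}
\label{lem:schwarz}
Let $t:\set A\to[0,\infty)$ satisfy $\E{1/(1+t)}=1/2$, and let $0<\tau<1$ satisfy $\tau\max_at(a)<1$. Let $\set T$ be the type class of $a^n$. Then for all $g\in\set G_k$ we have
\begin{equation}
 \big|\E{g\,1_{\set T}}\big|\le\E{|g|}\,\exp\Big(2\sum_{i=1}^n\artanh\big(\tau t(a_i)\big)-2(n-k)\artanh\tau\Big).
 \label{eq:schwarz}
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:test}
For each normalized $f$ there is a non-negative $g\in\set G_{k-1}$ with $\E g=1$ and
$\E{g\bar f}\le\Gamma_f(k/n)+8\sqrt{(\ln n)/n}$.
\end{lemma}

The last lemma turns pmfs into codebooks.

\begin{lemma}
\label{lem:rounding}
Let $Q$ be non-uniform and rational with least common denominator $b$. There is an $\alpha_0>0$ such that the following holds for large $n$ and $k\le\alpha_0n$. If $M$ is a multiple of $b^k$ with
\begin{equation}
 q_{\max}^{-n/2}\le M\le\tfrac12e^{B(n,k)}
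\end{equation}
then there is a $k$-exact codebook of size $M$.
\end{lemma}

\section{Bounds for Sample Means}
\label{sec:means}

\subsection{Range of the Sample Mean}

The following theorem shows that $k$-exactness forces a sample mean to come down to $\Gamma_f(k/n)$, and essentially no further. One pmf works for all $f$ at once.

\begin{theorem}
\label{thm:range}
Let $\alpha=k/n$ and $\theta=\sqrt{L\ln(n+1)/n}$.
\begin{enumerate}
\item For each $k$-exact pmf $P$ and each normalized $f$, some $a^n\in\supp(P)$ has $\bar f(a^n)\le\Gamma_f(\alpha)+6\theta$.
\item There is a $k$-exact pmf $P\le(1+1/n)\,Q^n$ such that $\bar f(a^n)\ge\Gamma_f(\alpha)-4\theta$ for all $a^n\in\supp(P)$ and all normalized $f$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For part 1, take $g$ from Lemma~\ref{lem:test}. Both $g$ and $g\bar f$ are in $\set G_k$. Thus $gP$ is a pmf on $\supp(P)$ under which $\bar f$ has mean $\E{g\bar f}\le\Gamma_f(\alpha)+6\theta$.

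For part 2, let $\set B$ be the set of strings with $\bar f(a^n)<\Gamma_f(\alpha)-4\theta$ for some normalized $f$. This set is a union of type classes. Fix one such string $a^n$ and its $f$. Since $\bar f\ge0$ and $\Gamma_f\le1$, we have $\theta<1/4$.

Let $G(u)=(1-\alpha/2)m(u)-u$ and $u_1=1/(4\theta)>1$. By \eqref{eq:m-bounds} and the monotonicity of $m$, we have $G(u)\le G(u_1)+\theta$ for $u>u_1$. There is therefore a feasible $u\le u_1$ with $G(u)\ge\Gamma_f(\alpha)-2\theta$. Write $m=m(u)$ and choose
\begin{equation}
 t(a)=\frac{2\,(u+f(a))}m-1,\qquad\tau=\frac{\theta m}2 .
\end{equation}
Feasibility gives $t\ge0$, and the definition of $m$ gives $\E{1/(1+t)}=1/2$. From $u\le m\le u+1\le2u_1$ we obtain $\tau\le1/4$, $\tau|t-1|\le\theta$, and $\tau t\le1/2$. Furthermore,
\begin{equation}
 \sum_{i=1}^n\big(t(a_i)-1\big)=\frac{2n}m\big(\bar f(a^n)-G(u)\big)-k\le-\frac{2n\theta^2}\tau-k.
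 \label{eq:tsum}
\end{equation}
The function $\Lambda(s)=\artanh(\tau s)$ satisfies $\Lambda'(1)\ge\Lambda(1)\ge\tau$, and $\Lambda''(s)\le2\tau^2$ for $0\le\tau s\le1/2$. Taylor's theorem at $s=1$ and \eqref{eq:tsum} give
\begin{equation}
 \sum_{i=1}^n\Lambda\big(t(a_i)\big)\le(n-k)\Lambda(1)-2n\theta^2+n\theta^2 .
\end{equation}
By Lemma~\ref{lem:schwarz}, every type class $\set T\subseteq\set B$ thus has $|\E{g1_{\set T}}|\le(n+1)^{-2L}\,\E{|g|}$ for all $g\in\set G_k$.

If $g$ is symmetric, then $|\E{g1_{\set T}}|=\E{|g|1_{\set T}}$. Summing over the type classes gives $\E{|g|1_{\set B}}\le\E{|g|}/(n+1)$, that is,
\begin{equation}
 \E{|g|1_{\set B}}\le\frac1n\,\E{|g|1_{\set B^c}} .
\end{equation}
Now apply Lemma~\ref{lem:correct} with $\lambda=Q^n1_{\set B^c}$ and $\epsilon=1/n$.
\end{IEEEproof}

\subsection{Example}

Suppose $f$ takes the value $1$ with probability $p\in(0,1)$ and is $0$ otherwise. Then $m(u)=u(u+1)/(u+1-p)$, and $u>0$ is feasible if and only if $u\ge2p-1$. Maximizing in \eqref{eq:Gamma} gives
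\begin{equation}
 \Gamma_f(\alpha)=\begin{cases}
 \Big(\sqrt{p(1-\alpha/2)}-\sqrt{(1-p)\alpha/2}\Big)^2,&\alpha\le2\min(p,1-p)\\
 (1-\alpha)\max(2p-1,0),&\text{else.}
 \end{cases}
 \label{eq:two-valued}
\end{equation}
For the binary target $Q=[1-p,p]$ with $p<1/2$, we thus have $C(\alpha)=-\ln(1-p)+\Gamma_f(\alpha)\ln\frac{1-p}p$.

Next, let $Q$ be uniform. An orthogonal array of strength $k$ is a multiset of strings whose empirical pmf is $k$-exact. Its covering radius is the largest Hamming distance from a string in $\set A^n$ to the array.

\begin{corollary}
The largest covering radius of an orthogonal array of length $n$ and strength $k$ over $L$ letters, with repeated rows allowed, is $n\Gamma_f(k/n)+O(\sqrt{n\ln n})$, where $\Gamma_f$ is given by \eqref{eq:two-valued} with $p=1-1/L$.
\end{corollary}
\begin{IEEEproof}
By relabeling letters, it suffices to consider the distance from the all-ones string. This distance is $n\bar f$ for $f(a)=1\{a\ne1\}$, so Theorem~\ref{thm:range} applies. The $k$-exact pmfs supported within a given set form a rational polytope. If it is non-empty, then it has a rational point, which is an orthogonal array.
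\end{IEEEproof}

The first line of \eqref{eq:two-valued} is the asymptotic form of Tiet\"av\"ainen's bound. That bound is therefore asymptotically tight for $k/n\le2/L$, and the correct relative radius for larger $k$ is $(1-k/n)(1-2/L)$.

\subsection{Min-Entropy}

Let $\He_d$ be the monic polynomial of degree $d$ in the orthogonal family of the standard Gaussian measure, and let $h_d$ be its largest zero.

\begin{theorem}
\label{thm:entropy}
For every $Q$, uniformly in $1\le k\le n$, we have
\begin{equation}
 B(n,k)=n\,C(k/n)+O\big(\sqrt{n\ln n}\big).
 \label{eq:B-all}
\end{equation}
If $Q$ is non-uniform and $k$ is fixed, then
\begin{equation}
 B(n,k)=nH-h_{\lceil k/2\rceil}\sqrt{nV}-\tfrac12\ln n+O(1)
 \label{eq:B-fixed}
\end{equation}
where the $O(1)$ term depends on $k$.
\end{theorem}
\begin{IEEEproof}
For uniform $Q$, \eqref{eq:B-all} is trivial. Otherwise, let $f$ be an increasing affine function of $\iota$ that is normalized and non-constant. The pmf of Theorem~\ref{thm:range}, part 2, satisfies
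\begin{equation*}
 P(a^n)\le2e^{-\iota(a^n)}\le\exp\big(-nC(k/n)+O(n\theta)\big)
\end{equation*}
on its support. Conversely, let $P$ be $k$-exact and take $g$ from Lemma~\ref{lem:test}. Then $gP$ is a pmf, and Jensen's inequality gives
\begin{equation}
 \max_{a^n}P(a^n)\ge\E{gP}=\ip{gP}{e^{-\iota}}\ge e^{-\ip{gP}\iota}=e^{-\E{g\iota}} .
\end{equation}
Lemma~\ref{lem:test} bounds $\E{g\iota}$ by $nC(k/n)+O(\sqrt{n\ln n})$. This proves \eqref{eq:B-all}. The expansion \eqref{eq:B-fixed} is proved in Appendix~\ref{app:fixed}.
\end{IEEEproof}

The function $C$ is non-increasing, and $C(1)=-\ln q_{\max}$. For $f=\iota$, the difference $m(u)-u$ is non-decreasing and equals $H+\ln q_{\max}-V/u+O(u^{-2})$ for large $u$. Optimizing over $u$ gives
\begin{equation}
 C(\alpha)=H-\sqrt{2V\alpha}+O(\alpha).
 \label{eq:C-small}
\end{equation}

\section{Divergence for Distribution Matchers}
\label{sec:DM}

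Assume from now on that $Q$ is non-uniform.

\subsection{Large $k$}

If $Q$ is rational with least common denominator $b$, then the size of a $k$-exact codebook is a multiple of $b^k$. Since $|\set S|\le e^{nH}$ and $H<\ln L\le\ln b$, no $k$-exact DM exists when $k/n$ is close to $1$.

The one-to-many encoders of~\cite{ild} avoid this obstruction. Such an encoder may use private randomness, but the message must be a function of the output string. A string is then at most as likely as its message. Hence a $k$-exact encoder with $M$ equally likely messages has $\ln M\le B(n,k)$. The bound is achievable for all $k$ if the message pmf may be slightly non-uniform.

\begin{corollary}
\label{cor:one-to-many}
Let $0<\alpha\le1$ and $k=\lceil\alpha n\rceil$. Suppose the designer may choose any pmf for the $M$ messages with values in $[(1-1/n)/M,(1+1/n)/M]$. Then the largest asymptotic rate $\frac1n\ln M$ of $k$-exact one-to-many encoders is $C(\alpha)$.
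\end{corollary}
\begin{IEEEproof}
The converse is $\ln M\le B(n,k)+\ln2$. For achievability, let $P$ attain $B=B(n,k)$ and put $M=\lfloor e^B/n\rfloor$. Arrange the values $P(a^n)$ as consecutive subintervals of $[0,1)$. Assign a string to message $w$ if its subinterval starts in $[(w-1)/M,w/M)$, and encode $w$ by sampling from $P$ restricted to these strings. Each message probability is within $e^{-B}\le1/(nM)$ of $1/M$. Now use \eqref{eq:B-all} and the continuity of $C$.
\end{IEEEproof}

\subsection{Small and Intermediate $k$}

For smaller $k$, neither randomness nor non-uniform messages are needed. Let $D(n,k)$ be the least divergence $D(U_{\set S}\Vert Q^n)$ of a $k$-exact DM.

\begin{theorem}
\label{thm:DM}
For every rational, non-uniform $Q$ there is an $\alpha_0>0$ such that, for large $n$ and $1\le k\le\alpha_0n$, $k$-exact DMs exist and
\begin{equation}
 0\le D(n,k)-\big[nH-B(n,k)\big]\le\ln4 .
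\end{equation}
Consequently, $D(n,k)$ is given by \eqref{eq:intro1} for fixed $k$, and by \eqref{eq:intro2} uniformly in $k\le\alpha_0n$. In particular,
\begin{equation}
 D(n,k)=(1+o(1))\sqrt{2Vkn}\quad\text{if $k/\ln n\to\infty$ and $k/n\to0$.}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $B=B(n,k)$. Every $k$-exact codebook has $|\set S|\le e^B$. Since $e^B\ge q_{\max}^{-n}$, for small $\alpha_0$ and large $n$ the interval $[e^B/4,e^B/2]$ contains a multiple $M$ of $b^k$, and $M\ge q_{\max}^{-n/2}$. Apply Lemma~\ref{lem:rounding} and \eqref{eq:div}, and then Theorem~\ref{thm:entropy} and \eqref{eq:C-small}.
\end{IEEEproof}

\begin{example}
The target $Q=[0.6,0.3,0.1]$ has $V\approx0.315$. The least divergence is $\frac12\ln n+O(1)$ for $k=1,2$. It is about $0.56\sqrt n$ for $k=3,4$ and about $0.97\sqrt n$ for $k=5,6$.
\end{example}

The value of $\alpha_0$ given by our proof is small, and we do not know the largest $\alpha$ for which one-to-one DMs achieve $C(\alpha)$. We also leave open the leading term of $D(n,k)$ when $k\to\infty$ and $k=O(\ln n)$.

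\subsection{Irrational Targets}

A uniform pmf has rational marginals, so irrational targets require some tolerance. An exponentially small one suffices. Call $\set S$ \emph{nearly $k$-exact} if every pattern on at most $k$ positions has probabilities under $U_{\set S}$ and $Q^n$ that differ by at most
\begin{equation}
 \epsilon_n=e^{-nH}q_{\max}^{-n/2}\le q_{\max}^{n/2}.
\end{equation}

\begin{corollary}
\label{cor:irrational}
For every non-uniform $Q$ there is an $\alpha_0>0$ such that the least divergence of nearly $k$-exact DMs is $nH-B(n,k)+O(1)$ for $k\le\alpha_0n$. It thus also satisfies \eqref{eq:intro1} and \eqref{eq:intro2}.
\end{corollary}

The proof is in Appendix~\ref{app:irrational}.

\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

\app{Proof of Lemma~\ref{lem:schwarz}}
\label{app:schwarz}

For $z\in\mathbb C^L$ define the polynomial
\begin{equation}
 F(z)=\E{g(\rv A^n)\prod_{i=1}^nz_{\rv A_i}} .
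\end{equation}
We have $|F(z)|\le\E{|g|}$ if $|z_a|\le1$ for all $a$. Each summand of $g$ ignores at least $n-k$ letters, so $F$ is divisible by $\big(\sum_aQ(a)z_a\big)^{n-k}$. Put
\begin{equation}
 r=\frac{1-\tau}{1+\tau},\qquad\rho_a=\frac{1-\tau t(a)}{1+\tau t(a)}\in(0,1] .
\end{equation}

Fix any $z$ with $|z_a|=\rho_a$ for all $a$. For complex $\eta_a$ with $|\eta_a|\le1$, the map
\begin{equation}
 \phi_a(\zeta)=\frac{z_a+\eta_a\zeta}{1+\bar z_a\eta_a\zeta}
\end{equation}
is holomorphic for $|\zeta|<1$, is bounded by $1$, and has $\phi_a(0)=z_a$. As $\eta_a$ varies, $\phi_a(r)$ ranges over the closed disc with center and radius
\begin{equation}
 c_a=\frac{z_a(1-r^2)}{1-r^2\rho_a^2},\qquad s_a=\frac{r(1-\rho_a^2)}{1-r^2\rho_a^2}.
\end{equation}
This includes the case $\rho_a=1$, in which $\phi_a$ is constant. We compute
\begin{equation}
 |c_a|-s_a=\frac{\rho_a-r}{1-r\rho_a}=\frac2{1+t(a)}-1
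\end{equation}
and this has mean zero under $Q$. Now $\sum_aQ(a)\phi_a(r)$ ranges over the disc with center $\sum_aQ(a)c_a$ and radius $\sum_aQ(a)s_a=\sum_aQ(a)|c_a|$. This disc contains the origin, so we may choose the $\eta_a$ such that $\sum_aQ(a)\phi_a(r)=0$.

The function $F(\phi_1(\zeta),\dots,\phi_L(\zeta))$ is then bounded by $\E{|g|}$ and has a zero of order at least $n-k$ at $\zeta=r$. The Schwarz lemma, evaluated at $\zeta=0$, gives
\begin{equation}
 |F(z)|\le r^{n-k}\,\E{|g|} .
\end{equation}
This holds on the whole torus $|z_a|=\rho_a$. The coefficient of the monomial $\prod_iz_{a_i}$ in $F$ is $\E{g1_{\set T}}$. By Cauchy's estimate, its modulus is at most $r^{n-k}\,\E{|g|}/\prod_i\rho_{a_i}$, which is \eqref{eq:schwarz}.

\app{Proof of Lemma~\ref{lem:test}}
\label{app:test}

Let $\alpha=k/n$. We first find $\kappa\in[0,1]$, $\beta\in[0,1/2]$, and $\psi:\set A\to[0,\infty)$ such that
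\begin{equation}
 \E{\psi^2}=1,\quad\E\psi^2=1-\beta,\quad\kappa+2\beta(1-\kappa)\le\alpha,\quad(1-\kappa)\,\E{\psi^2f}\le\Gamma_f(\alpha).
 \label{eq:single}
\end{equation}
Let $\psi_u$ be proportional to $1/(u+f)$ with $\E{\psi_u^2}=1$, and put $\beta(u)=1-\E{\psi_u}^2$. The function $\beta(u)$ is continuous and tends to $0$ as $u\to\infty$. Direct computation gives
\begin{equation}
 \E{\psi_u^2f}=\big(1-\beta(u)\big)m(u)-u .
\end{equation}
If some feasible $u$ has $\beta(u)=\alpha/2$, take $\psi=\psi_u$ and $\kappa=0$. Otherwise $\beta(u)<\alpha/2$ for all feasible $u$, and there are two cases.
\begin{itemize}
\item If $u_0>0$, then $m(u_0)=2u_0$. Take $\psi=\psi_{u_0}$ and choose $\kappa$ such that $(1-\kappa)(1-2\beta)=1-\alpha$. Then $(1-\kappa)\E{\psi^2f}=(1-\alpha)u_0=(1-\alpha/2)m(u_0)-u_0\le\Gamma_f(\alpha)$.
\item If $u_0=0$, take $\psi=\lim_{u\to0}\psi_u$ and $\kappa=0$. Then $\E{\psi^2f}=0$, and $\Gamma_f(\alpha)\ge0$ by letting $u\to0$ in \eqref{eq:Gamma}.
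\end{itemize}
This establishes \eqref{eq:single}.

Write $\psi=\sqrt{1-\beta}+\sqrt\beta\,v$ with $\E v=0$ and $\E{v^2}=1$. Let $n'=n-\lceil\kappa n\rceil$. Define $\beta'\in[0,\beta]$ by
\begin{equation}
 \sqrt{\beta'n'}=\max\big(\sqrt{\beta n'}-\sqrt{2\ln n},\,0\big)
\end{equation}
with $\beta'=0$ if $n'=0$. Put $\psi'=\sqrt{1-\beta'}+\sqrt{\beta'}\,v$. Since $\beta\le1/2$, we have $\|\psi-\psi'\|_2\le\sqrt2\,(\sqrt\beta-\sqrt{\beta'})$ in $L^2(Q)$. Therefore
\begin{equation}
 n'\,\E{\psi'^2f}\le n'\,\E{\psi^2f}+4\sqrt{n\ln n}\le n\Gamma_f(\alpha)+4\sqrt{n\ln n}.
 \label{eq:psi-prime}
\end{equation}

Expand $\Psi=\prod_{i\le n'}\psi'(a_i)$ in the orthonormal functions $\prod_{i\in\set I}v(a_i)$. Let $\Phi$ be the sum of the terms with $|\set I|<\beta n'$, and let $\Phi=\Psi=1$ if $\beta'=0$. If $\beta'>0$, then $\|\Psi-\Phi\|_2^2$ is the probability that a binomial variable with parameters $(n',\beta')$ is at least $\beta n'$. The Chernoff bound makes this at most $\exp(-(\sqrt{\beta n'}-\sqrt{\beta'n'})^2)=n^{-2}$. Hence $\E{\Phi^2}\ge1-n^{-2}$ and $\E{|\Phi^2-\Psi^2|}\le2/n$.

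Let $j=\max(\lceil\kappa n\rceil-1,0)$, and let $a_0$ be a letter with $f(a_0)=0$. Let $g$ be proportional to $\Phi^2$ times the indicator that the last $j$ letters equal $a_0$, with $\E g=1$. By construction and \eqref{eq:single}, each term of $g$ depends on fewer than $k$ letters, so $g\in\set G_{k-1}$. At most one position is unused. Thus
\begin{equation}
 n\,\E{g\bar f}\le1+\frac{\E{\Phi^2\sum_{i\le n'}f(\rv A_i)}}{\E{\Phi^2}}\le4+n'\,\E{\psi'^2f}.
\end{equation}
The lemma follows from \eqref{eq:psi-prime} and $4\le4\sqrt{n\ln n}$.

\app{Proof of Lemma~\ref{lem:rounding}}
\label{app:rounding}

We round a fractional solution and then repair the error by an integer solution, using the idea of integral designs~\cite{gj}. A different method for constructing designs without repeated rows is given in~\cite{klp}.

Let $\set Y$ be the set of strings with at most $k$ letters different from $1$, and let $\delta_y$ be the unit mass at $y$. Put
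\begin{equation}
 N=|\set Y|=\dim\set G_k,\qquad K=\sum_{j\le k}\binom njq_{\min}^{-j},\qquad N\le K\le\Big(\frac{en}{kq_{\min}}\Big)^k.
\end{equation}
The following three facts hold for every $Q$.

\emph{(a) Every signed measure $\sigma$ satisfies $\sigma\equiv\gamma Q^n$ for a function $\gamma$ with $|\gamma|\le K\|\sigma\|_1$.} Let $1,e_1,\dots,e_{L-1}$ be an orthonormal basis of $L^2(Q)$. The products $e=\prod_{i\in\set I}e_{j_i}(a_i)$ with $|\set I|\le k$ form an orthonormal basis of $\set G_k$. Since $\sum_je_j(a)^2\le1/q_{\min}$, we have $\sum_ee(a^n)^2\le K$. Take $\gamma=\sum_e\ip\sigma ee$ and use the Cauchy--Schwarz inequality.

\emph{(b) If $|\ip\sigma{\varphi_y}|\le s$ for all $y\in\set Y$, where $\varphi_y(a^n)=\prod_{i:y_i\ne1}1\{a_i=y_i\}$, then $\sigma\equiv\sum_{y\in\set Y}c_y\delta_y$ with $|c_y|\le Ns$. The $c_y$ are integers if the $\ip\sigma{\varphi_y}$ are.} The $\varphi_y$ form a basis of $\set G_k$. Let $\chi_y$ be the product measure whose $i$th factor is $\delta_{y_i}-\delta_1$ if $y_i\ne1$ and is $\delta_1$ otherwise. Then $\ip{\chi_y}{\varphi_{y'}}=1\{y=y'\}$, so $\sigma\equiv\sum_y\ip\sigma{\varphi_y}\chi_y$. Each $\chi_y$ is supported on $\set Y$ and has values in $\{0,\pm1\}$.

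\emph{(c) For each $w:\set A^n\to[0,1]$ there is a $w':\set A^n\to[0,1]$ with $w'\equiv w$ and at most $N$ non-integer values.} Take a vertex of the polytope of all such $w'\equiv w$.

We next build the sets used for repair. Since $H<\ln L$, we may choose a prime $p\ge2L$ and a map $\pi:\mathbb F_p\to\set A$ such that each letter has at least two preimages and the pmf $R(a)=|\pi^{-1}(a)|/p$ has maximum $r_{\max}<e^{-H}$. Let $T=p^\ell$ be the least power of $p$ with $T\ge4\binom nkp^k$. For any $\delta>0$, both $K$ and $T$ are at most $e^{\delta n}$ if $\alpha_0$ is small and $n$ is large.

\emph{(d) For each string $y$ and each set $\set F$ of at most $e^{nH}$ strings, there is a set $\set J$ that is disjoint from $\set F$ and satisfies $1_{\set J}\equiv TR^n-\delta_y$.} For each position $i$, independently choose a uniform vector $v_i\in\mathbb F_p^\ell$ and a uniform permutation $\varsigma_i$ of $\mathbb F_p$ that maps $0$ to a fixed preimage of $y_i$. For $s\in\mathbb F_p^\ell$, let $x_s$ be the string with letters $\pi(\varsigma_i(s\cdot v_i))$, so that $x_0=y$. There are three ways to fail.
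\begin{itemize}
\item Some $k$ of the $v_i$ are linearly dependent. This has probability at most $\binom nkp^k/T\le1/4$. If it does not occur, then $\sum_s\delta_{x_s}\equiv TR^n$.
\item Some $x_s$ with $s\ne0$ lies in $\set F$. Each such $x_s$ has pmf $R^n$, so this has probability at most $Te^{nH}r_{\max}^n$.
\item Two strings $x_s$ and $x_{s'}$ with distinct non-zero $s,s'$ coincide. The values $0$, $s\cdot v_i$, and $s'\cdot v_i$ are distinct with probability at least $1-3/p$, and the two letters then differ with probability at least $p^{-2}$. So this failure has probability at most $T^2\big(1-(1-3/p)p^{-2}\big)^n$.
\end{itemize}
The three probabilities sum to less than $1$ for small $\alpha_0$ and large $n$. We may thus take $\set J=\{x_s:s\ne0\}$.

To prove the lemma, put
\begin{equation}
 \sigma=N^21_{\set Y}-2N^3TR^n,\qquad M_0=q_{\max}^{-n/2}.
\end{equation}
By (a), $\sigma\equiv\gamma Q^n$ with $|\gamma|\le3KN^3T\le M_0$ for small $\alpha_0$. Let $P$ attain $B(n,k)$. For large $n$, the function
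\begin{equation}
 w=(M-M_0)P+(M_0+\gamma)Q^n
\end{equation}
has values in $[0,1]$, and $w\equiv MQ^n+\sigma$. All $\ip w{\varphi_y}$ are integers because $b^k$ divides $M$ and $p^k$ divides $T$.

Take $w'$ from (c), and let $\set S_0$ be the set where $w'=1$. The numbers $\ip{1_{\set S_0}-w'}{\varphi_y}$ are integers of modulus at most $N$. By (b), there are integers $0\le n_y\le2N^2$ such that
\begin{equation}
 1_{\set S_0}\equiv MQ^n+\sum_{y\in\set Y}n_y\delta_y-2N^3TR^n .
 \label{eq:S0}
\end{equation}
We now enlarge $\set S_0$ by disjoint sets. For each $y\in\set Y$, use (d) $n_y$ times, always with $\set F$ equal to the current set. Then repeat the following step $2N^3-\sum_yn_y$ times: add any unused string $y$, and add a set $\set J$ from (d) for this $y$. Each such step adds a measure equivalent to $TR^n$. By \eqref{eq:S0}, the final set satisfies $1_{\set S}\equiv MQ^n$. In particular, the current set never has more than $M\le e^{nH}<L^n$ strings, so all steps are possible.

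\app{Proof of \eqref{eq:B-fixed}}
\label{app:fixed}

Let $d=\lceil k/2\rceil$. Constants in this appendix may depend on $Q$ and $d$. Choose an orthonormal basis $1,e_1,\dots,e_{L-1}$ of $L^2(Q)$ with $e_1=(\iota-H)/\sqrt V$. Assign to each string the coordinates
\begin{equation}
 (z,\xi)=\sqrt n\,(\bar e_1,\dots,\bar e_{L-1})\in\mathbb R\times\mathbb R^{L-2}.
\end{equation}
They determine the type, and $\iota(a^n)=nH+z\sqrt{nV}$. Under $Q^n$, their cumulants of order $j\ge3$ are $O(n^{1-j/2})$. Their moments up to order $2d$ thus differ from the standard Gaussian ones by $O(n^{-1/2})$. Let $z_1<\dots<z_d$ be the zeros of $\He_d$, so that $z_1=-h_d$.

\emph{Converse.} Let $g\in\set G_{k-1}$ be proportional to $(\He_d(z)/(z+h_d))^2$ with $\E g=1$. The Gaussian mean of $(z+h_d)g$ vanishes by orthogonality. Hence
\begin{equation}
 s=\E{g\iota}=nH-h_d\sqrt{nV}+O(1).
\end{equation}
Write $x^+=\max(x,0)$. Every $k$-exact $P$ satisfies
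\begin{equation}
 1=\ip P{g\cdot(s+1-\iota)}\le\max_{a^n}P(a^n)\cdot\E{e^\iota g\cdot(s+1-\iota)^+}.
\end{equation}
For $j=0,1,\dots$, consider the event $j<s+1-\iota\le j+1$. Its probability is $O(n^{-1/2})$, uniformly in $j$, by the Berry--Esseen theorem. On this event we have $e^\iota\le e^{s+1-j}$ and $g=O((1+j)^{2d})$. The last expectation is therefore $O(e^s/\sqrt n)$, which gives $B(n,k)\le s-\frac12\ln n+O(1)$.

\emph{Achievability.} It suffices to treat $k=2d$. A symmetric $g\in\set G_{2d}$ is a polynomial of total degree at most $2d$ in the letter counts, and hence in $(z,\xi)$. Let $g^*$ be its coefficient of $z^{2d}$. Let $\nu$ be the standard Gaussian measure on $\mathbb R^{L-2}$, which is a unit point mass if $L=2$. Let $\omega_1,\dots,\omega_d>0$ be the Gauss--Hermite weights. The quadrature is exact up to degree $2d-1$, and $\He_d^2$ has Gaussian mean $d!$, so
\begin{equation}
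 \E g=\sum_i\omega_i\int g(z_i,\xi)\,d\nu+d!\,g^*+O\big(\|g\|/\sqrt n\big).
 \label{eq:gauss}
\end{equation}
Here we use
\begin{equation}
 \|g\|=|g^*|+\sum_i\omega_i\int\big(|g|+|\partial_zg|\big)(z_i,\xi)\,d\nu .
\end{equation}
This is a norm on the polynomials of degree at most $2d$. Indeed, if the integrals vanish, then $\He_d^2$ divides $g$, and so $g=g^*\He_d^2$.

Fix an $\varepsilon>0$ so small that $Q(1+\varepsilon e_1)$ is a positive pmf. Its entropy is $H+\varepsilon\sqrt V-O(\varepsilon^2)$, which exceeds $H$ for small $\varepsilon$. This pmf has coordinates $(y,0)$ with $y=\varepsilon\sqrt n$. For $0<\delta\le1$, define a measure $\lambda$ in three steps.
\begin{itemize}
\item On each of the $2d$ hyperplanes $z=z_i\pm\delta$, place $\omega_i/2$ times the restriction of $\nu$ to $|\xi|\le\ln n$.
\item Place the mass $d!\,y^{-2d}$ at $(y,0)$.
\item Move each point to a nearest type, which is at distance $O(n^{-1/2})$, and spread its mass uniformly over that type class.
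\end{itemize}

Truncating $\nu$ and moving the points change the integrals of $g$ and $|g|$ by $O(\|g\|/\sqrt n)$. With the same error, the far point contributes $d!\,g^*$ and $d!\,|g^*|$, respectively. For $g_\pm=g(z_i\pm\delta,\xi)$, we have
\begin{equation}
 \frac{g_++g_-}2=g(z_i,\xi),\qquad\frac{g_+-g_-}2=\delta\,\partial_zg(z_i,\xi)
\end{equation}
up to errors $O(\delta^2\|g\|(1+|\xi|)^{2d})$. Also, $|g_+|+|g_-|\ge\frac12(|g_++g_-|+|g_+-g_-|)$. Together with \eqref{eq:gauss}, this gives a constant $c>0$, independent of $\delta$, such that
\begin{align}
 |\E g-\ip\lambda g|&\le c\,(n^{-1/2}+\delta^2)\,\|g\|,\\
 \ip\lambda{|g|}&\ge\big(\delta/2-c\,(n^{-1/2}+\delta^2)\big)\,\|g\| .
\end{align}
Choose $\delta=8c/\sqrt n$. For large $n$, Lemma~\ref{lem:correct} then applies with $\epsilon=1$ and gives a $k$-exact pmf $P\le2\lambda$.

It remains to bound $\lambda$. The far type class has more than $e^{nH}$ strings and mass at most $1$. Any other type class $\set T$ used by $\lambda$ has bounded $z\ge-h_d-O(n^{-1/2})$, has $|\xi|\le2\ln n$, and has mass $O(n^{-(L-2)/2}e^{-|\xi|^2/2})$. Stirling's formula gives a constant $c'>0$ with
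\begin{equation}
 |\set T|=e^{nH+z\sqrt{nV}}\,Q^n(\set T)\ge c'\,n^{-(L-1)/2}\,e^{-|\xi|^2/2}\,e^{nH-h_d\sqrt{nV}} .
\end{equation}
Thus $\max_{a^n}P(a^n)=O\big(\sqrt n\,e^{-nH+h_d\sqrt{nV}}\big)$, which proves \eqref{eq:B-fixed}.

\app{Proof of Corollary~\ref{cor:irrational}}
\label{app:irrational}

We use facts (a)--(c) of Appendix~\ref{app:rounding} and write $B=B(n,k)$. A nearly $k$-exact codebook of size $M$ has divergence $nH-\ln M+O(n\epsilon_n)$. It therefore suffices to compare $M$ with $e^B$.

For achievability, let $M=\lfloor e^B\rfloor$ and let $P$ attain $B$. Apply (c) to $w=MP$. The non-integer values of $w'$ have an integer sum, so we can round them to $0$ or $1$ while keeping the total $M$. Each pattern probability changes by at most $N/M$. By \eqref{eq:B-all} and \eqref{eq:C-small}, we have $N/M\le\epsilon_n$ for small $\alpha_0$ and large $n$.

For the converse, let $\set S$ be nearly $k$-exact with $|\set S|=M$. Facts (b) and (a) give $Q^n-U_{\set S}\equiv\gamma Q^n$ with $|\gamma|\le\eta=KN^2\epsilon_n$. The pmf $\big(U_{\set S}+(\eta+\gamma)Q^n\big)/(1+\eta)$ is then $k$-exact. For small $\alpha_0$ and large $n$, it follows that
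\begin{equation}
 e^{-B}\le\frac1M+2\eta\,q_{\max}^n\le\frac1M+\frac12e^{-nH}\le\frac1M+\frac12e^{-B}
\end{equation}
and hence $M\le2e^B$.

\end{document}
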